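# Robust Memories in Symmetric ReLU Networks: An Exponential Improvement of the Sperner Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent ReLU network with symmetric weights stores memories as stable fixed points, which are local minima of a quadratic energy on the nonnegative orthant. How many memories can $n$ neurons hold? Known constructions give about $1.49^n$, while the upper bounds, based on Sperner's theorem, have remained at $2^{n-o(n)}$ for over thirty years. We show that this upper bound is exponentially loose for robust memories. At most $(2-\alpha/4)^n$ memories can have local convergence rate at least $\alpha$, whatever the weights and inputs are. This follows from an entropy inequality that is sharp at $\alpha=1$. With no assumption on the convergence rate, we show that every neuron of bounded dynamic range costs a constant fraction of a bit, which is false for asymmetric weights. Finally, a network with one unstable mode has at most $\varphi^n$ memories, where $\varphi$ is the golden ratio. The growth rate without any of these assumptions remains open.

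## 1 Introduction

Recurrent networks of rectified linear units, also called threshold-linear networks, are a basic model of associative memory [10, 13]. When the weights are symmetric, the dynamics descend a quadratic energy and the stored patterns are its local minima. The same objects occur as local solutions of quadratic programs on the simplex, as dominant sets in clustering [19], and as evolutionarily stable strategies of partnership games [7]. Their maximum number measures both the capacity of the model and the complexity of its optimization landscape.

This number has been studied from two sides. One line of work constructs examples. Maximal cliques give $3^{n/3}\approx1.442^n$ memories [17, 18], and products of special small matrices give $30^{n/9}$ [7] and $15120^{n/24}\approx1.493^n$ [4]. Further constructions appear in [5].

The other line gives upper bounds. The active sets of the memories form an antichain, so there are at most $\binom{n}{\lfloor n/2\rfloor}$ of them [7, 10]. To our knowledge, later refinements such as [6] do not lower the base $2$. The size of the gap is also noted in [14]. In particular, it has been unknown whether a symmetric network can approach one bit per neuron with memories that are reliably retrievable.

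We show that it cannot, under either of two notions of reliability. Our contributions are the following.

- At most $(2-\alpha/4)^n$ memories have convergence rate at least $\alpha$. For $\alpha=1$ our bound is $e^{n/e}\approx1.445^n$, against the lower bound $1.442^n$.
- If $n_0$ neurons have dynamic range at most $K$, there are at most $2^{n-c(K)n_0}$ memories. Each neuron may have its own scales, and convergence may be arbitrarily slow.
- If the weight matrix has at most one eigenvalue above $1$, there are at most $1.619^n$ memories. No robustness is assumed here.

We do not prove a bound $(2-c)^n$ for all symmetric networks, since the first two bounds weaken as $\alpha\to0$ and $K\to\infty$.

Section 2 describes the model and earlier techniques. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The theorems are proved in the appendices.

**Notations.** $M_{SS}$ is the principal submatrix of $M$ on $S$, and $\circ$ is the entrywise product. $\mathrm{Diag}(M)$ is the diagonal part of a matrix, and $\mathrm{Diag}(v)$ is the diagonal matrix of a vector. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_*$ for the trace norm. $H$ is Shannon entropy and $h$ is binary entropy, both in nats.

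## 2 Problem Setting

### 2.1 Memories of a Symmetric Network

Let $W\in\mathbb R^{n\times n}$ be symmetric and $b\in\mathbb R^n$. The network is
$$\dot x=-x+[Wx+b]_+ .$$
Put $A=I-W$ and $u=Ax-b$. The fixed points are the solutions of
$$x\ge0,\qquad u\ge0,\qquad x_ju_j=0\quad\text{for all }j .$$
A *memory* is an asymptotically stable fixed point, and its *support* is $S=\{j:x_j>0\}$. For an active neuron, $x_j$ is its firing rate. For a silent neuron, $u_j$ is its distance below threshold.

**Proposition 1.** *A memory with support $S$ satisfies $A_{SS}\succ0$. Two distinct memories satisfy $(x-x')^\top A(x-x')<0$. In particular, their supports differ.*

*Proof.* Let $f(x)=\frac12x^\top Ax-b^\top x$. The orthant is invariant under the dynamics, and on it
$$\dot f=-\sum_ju_j\min(x_j,u_j)\le0,$$
with equality only at fixed points. Hence a memory is a strict local minimum of $f$ on the orthant, which gives $A_{SS}\succ0$. On the segment from $x$ to $x'$, the quadratic $f$ has strict local minima at both ends, so it is strictly concave there. ∎

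### 2.2 Two Notions of Robustness

**Definition 1.** For $0<\alpha\le1$, a memory is *$\alpha$-stable* if $A_{SS}\succeq\alpha\,\mathrm{Diag}(A_{SS})$.

In a network without self-connections, this says that the linearized dynamics of the active neurons contract at rate at least $\alpha$. The size of the weights is not restricted. Every memory is $\alpha$-stable for some $\alpha>0$.

**Definition 2.** Neuron $j$ has *dynamic range at most $K$* on a set $\mathcal F$ of memories if there are $\xi_j,\upsilon_j>0$ such that every memory in $\mathcal F$ satisfies
$$x_j\in[\xi_j,K\xi_j]\qquad\text{or}\qquad u_j\in[\upsilon_j,K\upsilon_j].$$

The scales $\xi_j$ and $\upsilon_j$ are arbitrary. They may differ exponentially between neurons, as they do in hierarchical constructions.

### 2.3 Related Work

The description of stability by positive definite submatrices goes back to Hahnloser, Seung and Slotine [13]. For asymmetric nondegenerate networks, the number of stable fixed points is at most $2^{n-1}$ [9], and their supports can be nested [12].

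The closest predecessors of our first result concern graphs. When active neurons do not interact, counting memories amounts to counting maximal independent sets. Sharp bounds for these are due to Moon and Moser [17] and, for sets of a given size, Byskov [8]. Those arguments use pairwise conflicts. For $\alpha<1$, stability is no longer a pairwise property.

Our proofs borrow several ideas.

- Averaging positive semidefinite principal submatrices is used in [3].
- Trading entropy for small covariance appears in [11], and the resulting covariance condition is a form of spectral independence [1].
- The choice of a good conditioning scale in Theorem 3 is a variant of correlation rounding [20].
- Theorem 4 adapts Seidel's argument [21] for the asymptotic form of McMullen's upper bound theorem [16].

## 3 Theoretical Results

### 3.1 Convergence Rate

For $0<\alpha<1$, let $\beta=1+\frac{1-\alpha}{\alpha}\ln(1-\alpha)$, and let $\beta=1$ for $\alpha=1$. Define
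$$
\psi_\alpha(p)=
\begin{cases}
\dfrac{1-p}{\alpha}\ln\dfrac1{1-p}+p\Big(1+\ln\dfrac1\alpha-\dfrac1\alpha\Big), & 0\le p\le\alpha,\\[2mm]
h(p)-\beta(1-p), & \alpha\le p\le1 .
\end{cases}
$$

**Theorem 2.** *Let $\mu$ be any distribution on the $\alpha$-stable memories of a network, and let $p_j$ be the probability that neuron $j$ is silent. Then*
$$H(\mu)\le\sum_{j=1}^n\psi_\alpha(p_j).\tag{1}$$
*Consequently, the number $N_\alpha$ of $\alpha$-stable memories satisfies*
$$N_\alpha\le\exp\Big(n\max_p\psi_\alpha(p)\Big)\le(2-\alpha/4)^n .$$
*At most $\exp\big(n\psi_\alpha(1-k/n)\big)$ of them have exactly $k$ active neurons.*

The proof is in Appendix A. For $\alpha\le1/2$, the base $\exp(\max\psi_\alpha)$ equals $1+e^{-\beta}$. This is $2-\alpha/2+O(\alpha^2)$ for small $\alpha$, and $1+2/e\approx1.736$ at $\alpha=1/2$. At $\alpha=1$ the base is $e^{1/e}\approx1.445$.

The rate may depend on $n$. Theorem 2 improves on the Sperner bound by a superpolynomial factor whenever $\alpha n/\log n\to\infty$.

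### 3.2 Dynamic Range

The next result allows convergence to be arbitrarily slow.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every $K\ge1$. If $n_0$ of the neurons have dynamic range at most $K$ on a set $\mathcal F$ of memories, then*
$$|\mathcal F|\le2^{\,n-c(K)n_0},\qquad c(K)=2^{-CK^6}.$$

The proof is in Appendix B. Nothing is assumed about the remaining $n-n_0$ neurons, and we have not optimized $c(K)$.

The idea is that, in a family of nearly $2^n$ memories, most neurons can be switched on with little average effect on other neurons of the same scale. Such a switch raises $x_j$ and lowers $u_j$, so it is a direction of negative curvature. Symmetry lets us combine these directions across all scales into one that is supported inside a single memory. That contradicts Proposition 1.

### 3.3 One Unstable Mode

**Theorem 4.** *If $W$ has at most one eigenvalue greater than $1$, counted with multiplicity, then the network has at most $\varphi^n$ memories, where $\varphi=(1+\sqrt5)/2$.*

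The proof is in Appendix C. The class includes every $W$ that is the sum of a rank-one symmetric matrix and an arbitrary negative semidefinite matrix.

## 4 Examples

### 4.1 Sharpness

Divide the neurons into $k$ groups of equal size. Set $W_{ij}=-2$ for distinct neurons in the same group and $W_{ij}=0$ otherwise, and let $b$ be the all-ones vector. Choosing one neuron from each group gives $(n/k)^k$ memories, all of them $1$-stable. Since $n\psi_1(1-k/n)=k\ln(n/k)$, equality holds in (1).

For small $\alpha$, Theorem 2 is nearly the best consequence of the two facts used in its proof. These are that each support satisfies the inequality of Definition 1, and that $A$ is not positive definite on the union of two supports. To see this, take $2k$ indices, with $A_{jj}=1$ and $A_{ij}=-1/k$ for $i\ne j$. All subsets of size $k$ have both properties with $\alpha=1/k$. Block-diagonal copies then give the base
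$$\binom{2k}{k}^{1/2k}=2-O\big(\alpha\log(1/\alpha)\big).$$
These sets need not support fixed points. A bound independent of $\alpha$ must therefore use more of the fixed-point conditions.

### 4.2 The Role of Symmetry

The familiar sawtooth construction (see [22]) shows that Theorem 3 fails for asymmetric weights. Use neurons $0,\dots,n-1$, and define affine functions by $z_1=x_0-2$ and $z_{j+1}=2-3(2x_j-z_j)$. Give neuron $j\ge1$ the input $z_j$, and give neuron $0$ the input $x_0+\varepsilon z_n$.

The fixed points with $x_0>0$ satisfy $z_{j+1}=2-3|z_j|$ and $z_n=0$. There are $2^{n-1}$ of them. They have $x_0\in[1,3]$ and $|z_j|\in[1/3,1]$ for $j<n$, so every neuron has dynamic range at most $3$.

At $\varepsilon=0$ the Jacobian has eigenvalues $0,-1,\dots,-1$. For small $\varepsilon>0$, the zero eigenvalue moves to $\varepsilon\prod_{j=1}^{n-1}(-3\operatorname{sgn}z_j)+O(\varepsilon^2)$. Half of these fixed points are therefore stable.

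## 5 Conclusion

We obtained exponential improvements of the Sperner bound for memories with a fixed convergence rate, for memories of bounded dynamic range, and for networks with one unstable mode. If a symmetric network has $2^{n-o(n)}$ memories, then almost all of them converge at a vanishing rate, and almost all neurons have unbounded dynamic range. Whether such networks exist remains open.

## A Proof of Theorem 2

Given a distribution on $\alpha$-stable memories, let $R$ be the union of the supports that have positive probability. Let $s\in\{0,1\}^R$ be the indicator of the random support. Put $m=\mathbb Es$, $M=\mathrm{Diag}(m)\succ0$ and $\Sigma=\mathrm{Cov}(s)$.

**Lemma A.1.** *If $\Sigma\preceq cM$ for some $c<\alpha$, then the distribution is a point mass.*

*Proof.* By Proposition 1, it suffices to show $A_{RR}\succ0$. Write $A$ for $A_{RR}$. Its diagonal is positive, and both the hypothesis and the conclusion are invariant under diagonal congruence of $A$. So we may assume $A_{jj}=1$.

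Averaging $\mathrm{Diag}(s)A\,\mathrm{Diag}(s)\succeq\alpha\,\mathrm{Diag}(s)$ gives
$$MAM+A\circ\Sigma\succeq\alpha M .$$
Let $G=cM-\Sigma\succeq0$. Then
$$MAM\succeq(\alpha-c)M+A\circ G,\qquad G_{jj}=m_j(c-1+m_j)\le m_j^2 .$$

Suppose the smallest eigenvalue of $A$ is $-\eta\le0$. By the Schur product theorem, $(A+\eta I)\circ G\succeq0$. Hence $A\circ G\succeq-\eta\,\mathrm{Diag}(G)\succeq-\eta M^2$, and
$$M(A+\eta I)M\succeq(\alpha-c)M\succ0 .$$
This is impossible, because $A+\eta I$ is singular. ∎

*Proof of Theorem 2.* Write $\psi=\psi_\alpha$. For $\alpha<1$, the two pieces of $\psi$ and their first derivatives agree at $p=\alpha$. For every $\alpha$, the function $\psi$ is continuous on $[0,1]$, vanishes at $0$ and $1$, and satisfies
$$\psi''(p)=-\frac1{w(p)},\qquad w(p)=(1-p)\max(p,\alpha),\qquad 0\le p<1 .$$

Fix $\lambda>1$. There are finitely many memories, so some distribution $\mu$ on the $\alpha$-stable ones maximizes
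$$\Phi(\mu)=H(\mu)-\lambda\sum_j\psi(p_j).$$
Define $R,m,M,\Sigma$ for this $\mu$, and let $D=\mathrm{Diag}\big((w(p_j))_{j\in R}\big)$.

For $v\in\mathbb R^R$ and small $|t|$, the measure $\mu_t=\big(1+t\,v^\top(s-m)\big)\mu$ is a distribution. Its silence probabilities on $R$ are $p-t\Sigma v$, and those outside $R$ remain $1$. Maximality gives
$$0\ge\frac{d^2}{dt^2}\Phi(\mu_t)\Big|_{t=0}=-v^\top\Sigma v+\lambda\,v^\top\Sigma D^{-1}\Sigma v .$$
Thus $Q=D^{-1/2}\Sigma D^{-1/2}$ satisfies $\lambda Q^2\preceq Q$, which means $\Sigma\preceq D/\lambda$.

The diagonal of this inequality reads $p_j\le\max(p_j,\alpha)/\lambda$, so $p_j<\alpha$ for all $j\in R$. Therefore $D=\alpha M$ and $\Sigma\preceq(\alpha/\lambda)M$. By Lemma A.1, $\mu$ is a point mass, and so $\max\Phi=0$. Letting $\lambda\downarrow1$ proves (1).

The bounds in terms of $\psi$ follow by taking $\mu$ uniform and using the concavity of $\psi$. It remains to bound $\max\psi$. We have
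$$\beta=\int_0^\alpha\frac{1-t/\alpha}{1-t}\,dt\ge\frac\alpha2 .$$
If $\alpha\le1/2$, then $\psi$ is stationary at $p=1/(1+e^{-\beta})\ge\alpha$. Hence
$$e^{\max\psi}=1+e^{-\beta}\le1+e^{-\alpha/2}\le2-\alpha/4 .$$
If $\alpha>1/2$, then $\psi_{1/2}-\psi_\alpha$ is concave and vanishes at both endpoints, so it is nonnegative. Hence $e^{\max\psi}\le1+2/e<2-\alpha/4$. ∎

## B Proof of Theorem 3

Let $\rho(P)$ be the sum of the square roots of the singular values of $P$. We use the triangle and Hölder inequalities for Schatten quasi-norms [2, 15]:
$$\rho(P+Q)\le\rho(P)+\rho(Q),\qquad\rho(PQ)\le\sqrt{\|P\|_*\|Q\|_*}.\tag{B.1}$$
For random vectors $f$ and $g$, convexity and Cauchy–Schwarz give
$$\|\mathbb E[fg^\top]\|_*\le\sqrt{\mathbb E\|f\|^2\,\mathbb E\|g\|^2}.\tag{B.2}$$

Assume $n_0\ge1$ and $\mathcal F\neq\emptyset$. Put $B=2K$ and $\eta=1/(100B)$. Let $\theta=2^{-r}$ be the largest power of two not exceeding $10^{-6}B^{-3}$.

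**Step 1: separating the scales.** Decrease each $\upsilon_j$ by a factor less than $2$ so that $\xi_j\upsilon_j$ is a power of two. Among the $n_0$ neurons, keep a set $V^0$ of at least $n_0/(2r)$ whose exponents agree modulo $2r$. Then, for some common $\kappa>0$,
$$\xi_j\upsilon_j=\kappa\,\theta^{2\ell(j)}\qquad(j\in V^0),$$
where the integer $\ell(j)$ is called the *level* of $j$. Put $\hat x_j=x_j/\xi_j$ and $\hat u_j=u_j/\upsilon_j$. In each memory of $\mathcal F$, one of these is zero and the other lies in $[1,B]$.

**Step 2: choosing a sampling rate.** Draw a memory uniformly from $\mathcal F$, with support $S$ and indicator $s$. Independently, draw sets $V^0\supset V^1\supset\cdots$ by retaining each element with probability $1/2$ at each step. All conditional expectations below also condition on these sets.

For $j\in V^0$, let $Y_j^t$ be the conditional mean of $(\hat x_j,\hat u_j)$ given
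$$\{s_i:\ i\ne j,\text{ and }i\notin V^t\text{ or }\ell(i)<\ell(j)\}.$$
This is a martingale in $t$, so $\sum_t\mathbb E\|Y_j^{t+1}-Y_j^t\|^2\le B^2$. Hence some $t<\theta^{-2}$ satisfies
$$\sum_{j\in V^0}\mathbb E\|Y_j^{t+1}-Y_j^t\|^2\le B^2\theta^2|V^0| .$$

Fix this $t$, and write $V=V^t$, $V'=V^{t+1}$ and $v=\mathbb E|V|=2^{-t}|V^0|$. The process $Y_j$ is independent of whether $j$ is retained. Therefore
$$\mathbb E\sum_{j\in V'}\|Y_j^{t+1}-Y_j^t\|^2\le B^2\theta^2v/2 .\tag{B.3}$$

Let $V_l$ be the part of $V$ at level $l$, and $v_l=|V_l|$. Let $\mathcal G_l$ be the information in those $s_i$ with $i\notin V$ or $\ell(i)<l$.

Put $\Delta=n-\log_2|\mathcal F|$. We will show $\Delta>v/100$. This proves the theorem, since $v\ge2^{-\theta^{-2}}n_0/(2r)$ and $\theta^{-2}=O(K^6)$. Suppose instead that $\Delta\le v/100$.

**Step 3: most neurons remain undetermined.** For $j\in V$, let $q_j=\Pr(s_j=1\mid\mathcal G_{\ell(j)})$. By Proposition 1, $s$ has entropy $n-\Delta$ bits. Reveal $s$ first outside $V$ and then level by level. The chain rule, subadditivity, and the inequality $1-h(q)/\ln2\ge2(q-\frac12)^2$ give
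$$\mathbb E\sum_{j\in V}(q_j-\tfrac12)^2\le\Delta/2\le v/200 .$$
Call $j\in V$ *bad* if $|q_j-\frac12|>\frac14$, and *good* otherwise. By Markov's inequality and Cauchy–Schwarz,
$$\mathbb E\,\#\{\text{bad }j\}\le0.08v,\qquad\mathbb E|V\cap S|=\mathbb E\sum_{j\in V}q_j\ge0.42v .\tag{B.4}$$

**Step 4: test directions.** For $i\in V$, define vectors in $\mathbb R^n$ by
$$X_i=\mathrm{Cov}(x,s_i\mid\mathcal G_{\ell(i)}),\qquad U_i=\mathrm{Cov}(u,s_i\mid\mathcal G_{\ell(i)})=AX_i .$$
If $j\notin V$ or $\ell(j)<\ell(i)$, then $s_j$ is known under this conditioning. For such $j$,
$$j\in S\ \Rightarrow\ (U_i)_j=0,\qquad j\notin S\ \Rightarrow\ (X_i)_j=0 .\tag{B.5}$$

Define $V\times V$ matrices by $\hat X_{ji}=(X_i)_j/\xi_j$ and $\hat U_{ji}=(U_i)_j/\upsilon_j$. Their diagonal entries have absolute value at most $B$. For good $j$,
$$\hat X_{jj}\ge q_j(1-q_j)\ge\tfrac3{16},\qquad\hat U_{jj}\le-q_j(1-q_j)\le-\tfrac3{16}.\tag{B.6}$$
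Write $[k,l]$ for the block with rows $V_k$ and columns $V_l$. By (B.2),
$$\|\hat X[k,l]\|_*,\ \|\hat U[k,l]\|_*\le\tfrac B2\sqrt{v_kv_l}.\tag{B.7}$$

Let $\varepsilon$ be the sum, over all $l$, of the trace norms of the off-diagonal parts of $\hat X[l,l]$ and $\hat U[l,l]$. We claim
$$\mathbb E\varepsilon\le3B\theta v .\tag{B.8}$$

Given $V$ and the memory, the matrix $\hat X[l,l]$ is fixed and $V'$ is a uniformly random subset of $V$. So the off-diagonal part of $\hat X[l,l]$ is four times the average of its submatrix with rows $V_l\cap V'$ and columns $V_l\setminus V'$, padded with zeros.

In that submatrix, the tower property lets us replace $\hat x_j$ by the first coordinate of $Y_j^{t+1}-Y_j^t$. By (B.2), its trace norm is at most
$$\frac12\Big(v_l\sum_{j\in V_l\cap V'}\mathbb E\big[\|Y_j^{t+1}-Y_j^t\|^2\mid\mathcal G_l\big]\Big)^{1/2}.$$
Summing over $l$ and using Cauchy–Schwarz with (B.3) bounds the contribution of $\hat X$ to $\mathbb E\varepsilon$ by $\sqrt2B\theta v$. The same bound holds for $\hat U$, which proves (B.8).

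**Step 5: using symmetry.** Define $V\times V$ matrices $Z$ and $Z'$ by
$$
(Z_{ji},Z'_{ji})=\theta^{\ell(j)-\ell(i)}\times
\begin{cases}(\hat U_{ji},\ \hat X_{ji}),&j\in S,\\ (\hat X_{ji},\ -\hat U_{ji}),&j\notin S,\end{cases}
$$
and put $F=Z'^\top Z$. For $\omega\in\mathbb R^V$, let $g(\omega)=\sum_i\omega_i\theta^{-\ell(i)}X_i$. With $g=g(\omega)$ and $\bar g=g(\bar\omega)$,
$$\kappa\,\omega^\top F\bar\omega=\sum_{j\in S}g_j(A\bar g)_j-\sum_{j\notin S}(Ag)_j\bar g_j .\tag{B.9}$$
Here the sums may run over all neurons, because the terms with $j\notin V$ vanish by (B.5). It follows that
$$\kappa(\omega^\top F\bar\omega-\bar\omega^\top F\omega)=g^\top A\bar g-\bar g^\top Ag=0 .$$
Thus $F$ is symmetric.

Let $D=\mathrm{Diag}(Z)$ and $D'=\mathrm{Diag}(Z')$. By (B.7), the $[k,l]$ blocks of $Z$ and $Z'$ have trace norm at most $B\theta^{k-l}\sqrt{v_kv_l}$. By (B.5), $Z[k,l]=0$ for $k<l$. Hence $\|Z-D\|_*\le\varepsilon+2B\theta|V|$. Since $\rho(Z-D)\le\sqrt{|V|\,\|Z-D\|_*}$, we obtain
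$$\mathbb E\rho(Z-D)\le\sqrt{5B\theta}\,v\le2B\sqrt\theta\,v .\tag{B.10}$$

For $l\le l'$ we have
$$F[l,l']=\sum_{k\ge l'}Z'[k,l]^\top Z[k,l'] .$$
The other blocks of $F$ are transposes of these, so the possibly large blocks $Z'[k,l]$ with $k<l$ are never needed. By (B.1), each summand has $\rho$ at most
$$B\,\theta^{(k-l)/2}\,\theta^{(k-l')/2}\;\frac{2v_k+v_l+v_{l'}}4 .$$
Over all blocks, the terms other than those with $k=l=l'$ therefore contribute at most
$$B|V|\big((1-\sqrt\theta)^{-2}-1\big)\le3B\sqrt\theta\,|V| .$$

The remaining terms form $P'^\top P$, where $P$ and $P'$ are the block-diagonal parts of $Z$ and $Z'$. Write
$$P'^\top P-D'D=(P'-D')^\top P+D'(P-D).$$
We have $\|P-D\|_*,\|P'-D'\|_*\le\varepsilon$ and $\|P\|_*,\|D'\|_*\le B|V|$. So this difference has $\rho$ at most $2\sqrt{B|V|\varepsilon}$. Together with (B.8), this gives
$$\mathbb E\rho(F-D'D)\le7B\sqrt\theta\,v .\tag{B.11}$$

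**Step 6: a direction of negative curvature.** By (B.10) and (B.11), the expected total number of singular values above $\eta$ in $Z-D$ and $F-D'D$ is at most $9B\sqrt{\theta/\eta}\,v\le0.09v$. By (B.4), there is an outcome in which $|V\cap S|$ exceeds this number plus the number of bad neurons. Fix that outcome.

By counting dimensions, there is a unit vector $\omega\in\mathbb R^V$ such that

- $\omega$ vanishes on the bad neurons,
- $\omega$ is orthogonal to the right singular vectors of $Z-D$ and $F-D'D$ with singular value above $\eta$, and
- $(Z\omega)_j=0$ for all $j\in V\setminus S$.

Since $\|(Z-D)\omega\|\le\eta$, (B.6) gives $\|\omega_{V\setminus S}\|\le16\eta/3$. Using (B.6) again,
$$\omega^\top F\omega\le-\tfrac9{256}\|\omega_{V\cap S}\|^2+B^2\|\omega_{V\setminus S}\|^2+\eta\le-0.034+0.003+0.005<0 .$$

On the other hand, the third condition and (B.5) show that $g=g(\omega)$ vanishes outside $S$. Then (B.9) and Proposition 1 give $\kappa\,\omega^\top F\omega=g^\top Ag\ge0$, a contradiction. ∎

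## C Proof of Theorem 4

If $A\succeq0$, Proposition 1 allows at most one memory. Otherwise, write $A=A_+-aa^\top$ with $A_+\succeq0$, $a\neq0$ and $A_+a=0$. Let
$$\mathcal C=\{g:\ a^\top g>\|A_+^{1/2}g\|\}.$$
This is a nonempty open convex cone, and $g^\top Ag<0$ exactly when $g\in\mathcal C\cup(-\mathcal C)$. By Proposition 1, the difference of two distinct memories lies in $\mathcal C$ or in $-\mathcal C$.

Fix a memory $x$ with support $S$. The subspace of vectors supported on $S$ does not meet $\mathcal C$. By separation, there is a vector $\lambda$ with $\lambda_S=0$ and $\lambda^\top g>0$ for all $g\in\mathcal C$. Let $T_x^+$ and $T_x^-$ be the sets of its positive and negative coordinates.

Any other memory $x'$ satisfies $x'\ge0$ and $\lambda^\top x'=\lambda^\top(x'-x)$. So its support meets $T_x^+$ if $x'-x\in\mathcal C$, and meets $T_x^-$ if $x'-x\in-\mathcal C$.

Let $R$ contain each neuron independently with probability $p=1/\varphi$, so that $1-p=p^2$. Define the events
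$$E_x^\pm=\{S\subset R,\ R\cap T_x^\pm=\emptyset\}.$$
By the previous paragraph, the events $E_x^+$ are pairwise disjoint, and so are the events $E_x^-$. The sets $S$, $T_x^+$ and $T_x^-$ are disjoint, so
$$\Pr(E_x^+)+\Pr(E_x^-)\ge2\sqrt{\Pr(E_x^+)\Pr(E_x^-)}=2p^{|S|+|T_x^+|+|T_x^-|}\ge2p^n .$$
Summing over all $N$ memories gives $2Np^n\le2$, that is, $N\le\varphi^n$. ∎
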